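# Komlós–Major–Tusnády approximation on compact intervals for linear processes with smooth innovations

Claude

*Autonomous unpublished manuscript*

We consider causal linear processes whose innovations have a smooth positive density with regular, rapidly decreasing tails. If the coefficients are absolutely summable, then for each large sample size $n$ the process $n(F_n-F)$ can be coupled, on any compact interval, with a Gaussian process of the same covariance so that the uniform error is $\mathcal O(\log n)$. This is the Komlós–Major–Tusnády rate for independent data, and it cannot be improved. Neither mixing nor invertibility is assumed. For arbitrary square summable coefficients we approximate the martingale part of the empirical process. Under hyperbolic long memory the error is $\mathcal O(\sigma_n/\sqrt n)$, where $\sigma_n^2$ is the variance of the partial sum, and this order is sharp on sufficiently large intervals. Gaussian representations of kernel density estimates follow.

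**Keywords:** Long- and short-range dependence; Empirical process; Kernel density estimators; Linear process; Projection method; Stein kernel; Strong approximation

## 1. Introduction

Let $X_1,\dots,X_n$ be observations of a stationary sequence with marginal distribution function $F$ and density $f$. Write $F_n$ for their empirical distribution function and

$$\hat f_n(x)=\frac1{nb}\sum_{k=1}^nK\Big(\frac{x-X_k}{b}\Big)$$

for the kernel estimate with bandwidth $b$. For independent data, Komlós, Major and Tusnády [1] (KMT) constructed a Gaussian process within uniform distance $\mathcal O(\log n)$ of $n(F_n-F)$. Integration by parts then gives a Gaussian approximation of $\hat f_n$ for all bandwidths at once. We ask whether this remains true for

$$X_k=\sum_{i=0}^\infty c_i\eta_{k-i},\qquad c_0=1,\quad \sum_i c_i^2<\infty,\tag{1}$$

where the $\eta_i$ are i.i.d. and centred, with density $f_1$ and distribution function $F_1$. The following condition is assumed throughout.

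**(A)** The density $f_1$ is positive and infinitely differentiable. The function $\rho=-f_1'/f_1$ and each of its derivatives grow at most polynomially, and $y\rho(y)\to\infty$ as $|y|\to\infty$.

Normal and logistic laws and finite normal mixtures satisfy (A). Under (A), $f_1$ is a Schwartz function and $f$ is smooth and positive. Put $c_i=0$ for $i<0$ and

$$d_k=\sum_{s=1}^n|c_{s-k}|,\qquad \bar\sigma_n^2=\sum_{k\le n}d_k^2,\qquad \sigma_n^2=\operatorname{Var}(X_1+\dots+X_n).$$

If $\sum|c_i|<\infty$, then $\bar\sigma_n^2=\mathcal O(n)$. By long-range dependence (LRD) we mean that $c_i=L(i)i^{-\beta}$ with $1/2<\beta<1$ and $L$ slowly varying. In that case $\bar\sigma_n\asymp\sigma_n\asymp n^{3/2-\beta}L(n)$.

Bryk and Mielniczuk [2], continuing the work of Wu and Mielniczuk [3], investigated how far the analogy with independent data extends in model (1). Under weaker conditions on $f_1$ than ours, they bounded the uniform error of $\hat f_n$ on a compact interval by $\mathcal O_P((\log n/nb)^{1/2}+b^2)$ for summable coefficients, with an additional term $\sigma_n/n$ under LRD.

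We show that for summable coefficients the analogy extends to the KMT theorem itself, on compact intervals and with the optimal error $\log n$. Such processes need not be strongly mixing. The Gaussian process with transfer function $(1-z)^{1/4}$ is an example [4]. Under LRD we determine the best possible order of Gaussian approximation of the martingale part of the empirical process.

The published couplings for dependent empirical processes known to us have errors that grow at least like a power of $n$. Berkes, Hörmann and Schauer [5] obtain $\sqrt n(\log n)^{-\lambda}$. Dedecker, Merlevède and Rio [6, 7] gain a power of $n$, and reach $n^{1/3}$, up to logarithms, under absolute regularity. Those results cover the whole line and all sample sizes simultaneously, whereas ours concern a compact interval and one sample size at a time. KMT rates under dependence are known for partial sums [8–10], where the index is time and blocking is available. For density estimates, Neumann [11] coupled weakly dependent samples with independent ones, and Liu and Wu [12] found the limit law of the maximal deviation.

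The proof starts from the projection method [2, 3, 13], which we use to construct a Stein kernel for the empirical process. Stein kernels were brought to the KMT problem for independent variables by Chatterjee [14]; see also [15]. In place of a dyadic scheme we add Gaussian noise scale by scale and reverse time. The formula for the score of the noisy variable comes from [16, 17]. Couplings by time reversal and martingale embedding appear in [18, 19], and a scale-by-scale coupling of this type was used for the sine-Gordon field in [20].

## 2. Projection method and the heat flow

Let $\mathcal F_k=\sigma(\eta_i:i\le k)$, $\mathbb E_k=\mathbb E(\cdot|\mathcal F_k)$ and $\mathcal P_k=\mathbb E_k-\mathbb E_{k-1}$. Put $X_{s,k}=\mathbb E_kX_s$ and $\hat X_k=X_{k,k-1}$. We write $\|\cdot\|_q$ for norms of random variables and $|\cdot|_\infty$, $|\cdot|_{L^1}$, $|\cdot|_{C^1}$ for norms of functions. For a bounded Borel function $a$ and $k\le n$, let

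$$M_k(a)=\mathbf 1_{\{k\ge1\}}\mathcal P_ka(X_k),\qquad N_k(a)=\sum_{s=\max(1,k+1)}^n\mathcal P_ka(X_s).$$

We treat two cases together.

* **Case I:** $\sum|c_i|<\infty$ and $U_k=M_k+N_k$.
* **Case II:** the coefficients are only square summable and $U_k=M_k$. All terms containing $N_k$ are then omitted.

Set $\nu(a)=n^{-1/2}\sum_kU_k(a)$ and $M(a)=n^{-1/2}\sum_kM_k(a)$. In Case I, $\nu(a)=\sqrt n\int a\,d(F_n-F)$. In Case II, $\nu=M$ is the martingale part of this expression.

For $u$ of polynomial growth define

$$\mathcal Su(v)=\frac1{f_1(v)}\int\big(F_1(v)-\mathbf 1_{\{y\le v\}}\big)u(y)f_1(y)\,dy .$$

Integration by parts gives

$$\operatorname{Cov}(u(\eta_0),g(\eta_0))=\mathbb E[\mathcal Su(\eta_0)g'(\eta_0)],\qquad \mathcal S(u'-\rho u)=-u,\tag{2}$$

the first identity for Lipschitz $g$ and the second for $u\in C_b^1$. By (A), for every $r$ the function $(1+|y|)^rf_1(y)$ decreases in both tails. Splitting the integral at $y=v$, we obtain for $r\ge2$

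$$|\mathcal Su(v)|\le C_r(1+|v|)^r\int|u(y)|(1+|y|)^{-r}dy.\tag{3}$$

Let $D_k=\partial/\partial\eta_k$, and let $\gamma_k(a)$ be the result of applying $\mathcal S$ to $U_k(a)$ as a function of $\eta_k$. Put

$$\tau(a,g)=\frac1n\sum_{k\le l\le n}\gamma_k(a)D_kU_l(g).$$

Applying (2) to each innovation shows that, for $g_1,\dots,g_m\in C_b^1(\mathbb R)$ and $\Phi\in C_b^1(\mathbb R^m)$ evaluated at $(\nu(g_j))_{j\le m}$,

$$\mathbb E[\nu(a)\Phi]=\sum_j\mathbb E[\tau(a,g_j)\,\partial_j\Phi].\tag{4}$$

Thus $\tau$ is a Stein kernel for $\nu$. The following construction converts a Stein kernel into a coupling.

Let $\mathbb T$ be a circle and $\mathcal L=1-d^2/dy^2$. Let $(e_j)$ be the real trigonometric orthonormal basis, with $\mathcal Le_j=\lambda_je_j$. Write $P_t=e^{-t\mathcal L}$, with kernel $p_{t,x}(\cdot)$, and $C_t=e^{t\mathcal L}-I$. Suppose that $\xi$ is a random distribution on $\mathbb T$ and that $\varepsilon$ is a random bilinear form, continuous from $C^1\times C^1$ to $L^2(\Omega)$. Assume that

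$$\mathbb E[\xi(e_i)\Phi]=\sum_j\mathbb E\big[(\delta_{ij}+\varepsilon(e_i,e_j))\,\partial_j\Phi\big]\tag{5}$$

for all $C_b^1$ functions $\Phi$ of finitely many coordinates $\xi(e_j)$. Take Brownian motions $B_j$, independent of each other and of everything else, and put

$$Z_t=\sum_j\frac{B_j(e^{t\lambda_j}-1)}{e^{t\lambda_j}-1}\,e_j,\qquad Y_t=\xi+C_tZ_t,\qquad \mathcal G_t=\sigma(Y_s:s\ge t).$$

Here $Z_t$ is a smooth Gaussian field with covariance $C_t^{-1}$, and $Y_t$ is understood coordinatewise. Define $r_t(\psi)=\mathbb E[\varepsilon(\psi,Z_t)|\mathcal G_t]$ and

$$R_t=\int_t^\infty\mathcal LP_sr_s\,ds,\qquad V_t=P_t\xi+(I-P_t)Z_t-R_t.\tag{6}$$

**PROPOSITION 1** *The field $V_t$ is $\mathcal G_t$-measurable and centred Gaussian with covariance $P_t$. For $s<t$ the increment $V_s-V_t$ is independent of $\mathcal G_t$. The coordinatewise limit $W=\lim_{t\to0}V_t$ is a white noise.*

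*Proof.* Given $(\xi,\varepsilon)$, the process $Z_t$ is a backward martingale. Hence $z_t=\mathbb E[Z_t|\mathcal G_t]$ and $r_t$ are backward $\mathcal G_t$-martingales. For functions of $(\xi,\varepsilon,Z_t)$, conditioning on $\mathcal G_t$ is the same as conditioning on $Y_t$.

Gaussian integration by parts replaces $\partial_j\Phi(Y_t)$ by $Z_t(e_j)\Phi(Y_t)$ in (5). Thus $\mathbb E[\xi|\mathcal G_t]=z_t+r_t$, and so $Y_t=e^{t\mathcal L}z_t+r_t$. Consequently

$$V_t=P_tY_t-R_t=z_t+\int_t^\infty\mathcal LP_s(r_t-r_s)\,ds .$$

The last expression shows that $V_t$ is a backward martingale. The middle one shows that its coordinates are continuous and vanish at infinity. It also shows that their covariations over $[s,t]$ are

$$\delta_{ij}\int_s^te^{-2v\lambda_j}\,d(e^{v\lambda_j})=\delta_{ij}(e^{-s\lambda_j}-e^{-t\lambda_j}).$$

Lévy's characterization completes the proof. ∎

## 3. Gaussian approximation of the empirical process and of kernel density estimates

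Let $J$ be a compact interval of positive length. The couplings are constructed on an extension of the probability space, for every sufficiently large $n$. The upper bounds hold for every $q<\infty$, with constants that do not depend on $n$ or on the bandwidth.

**THEOREM 1** *Assume (A) and $\sum|c_i|<\infty$.*

*(a) There is a continuous centred Gaussian process $G_n$ on $J$, with the covariance of $\sqrt n(F_n-F)$, such that*

$$\Big\|\sup_{x\in J}\big|n(F_n(x)-F(x))-\sqrt n\,G_n(x)\big|\Big\|_q\le C\log n.\tag{7}$$

*(b) If $\sum\sqrt i\,|c_i|<\infty$, then $G_n$ may be given the limiting covariance $\sum_{j\in\mathbb Z}\operatorname{Cov}(\mathbf 1_{\{X_0\le x\}},\mathbf 1_{\{X_j\le y\}})$ instead.*

*(c) There is $c>0$ such that, for any couplings with either of these Gaussian laws, the supremum in (7) exceeds $c\log n$ with probability tending to one.*

For general coefficients consider the martingale part

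$$\mathbb M_n(x)=\sum_{k=1}^n\big(\mathbf 1_{\{X_k\le x\}}-F_1(x-\hat X_k)\big).$$

Its covariance is $n$ times that of $\mathbb M_1$.

**THEOREM 2** *Assume (A).*

*(a) There is a continuous centred Gaussian process $G_n$ on $J$, with the covariance of $\mathbb M_1$, such that*

$$\Big\|\sup_{x\in J}\big|\mathbb M_n(x)-\sqrt n\,G_n(x)\big|\Big\|_q\le C\Big(\log^3n+\frac{\bar\sigma_n}{\sqrt n}\Big).$$

*(b) Assume LRD and that $\operatorname{Var}\mathbb M_1(x)$ is not constant on $J$. Then for $q\ge3$ the left-hand side is at least $c\,\sigma_n/\sqrt n$, for every coupling with any centred Gaussian process.*

The variance in (b) is positive and vanishes at infinity, so the condition holds for all sufficiently large $J$.

For a two-sided Brownian motion $W_n$ put

$$\mathcal D_n(b)=\sup_{x\in J}\Big|\hat f_n(x)-\mathbb E\hat f_n(x)-\frac1{b\sqrt n}\int K\Big(\frac{x-y}b\Big)\sqrt{f(y)}\,dW_n(y)\Big| .$$

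**THEOREM 3** *Assume (A) and that $K$ has compact support and bounded variation. Then $W_n$ can be chosen, not depending on $b$, so that the following holds.*

*(a) If $\sum|c_i|<\infty$, then*

$$\Big\|\sup_{0<b\le1}\Big(\frac{\log n}{nb}+\frac1{\sqrt n}\Big)^{-1}\mathcal D_n(b)\Big\|_q\le C.$$

*(b) Under LRD, for $\log n/n\le b\le1$,*

$$\|\mathcal D_n(b)\|_q\le C\Big(\frac{\log^3n}{nb}+\frac{\sigma_n}n\Big).$$

The Gaussian term is the one that arises for independent data. The remainder in (a) is $o_P((\log n/nb)^{1/2})$ under the bandwidth condition $nb/\log n\to\infty$ of [2]. Part (a) also covers bandwidths chosen from the data.

## 4. Proofs

We transfer $\nu$ to a circle, normalize its covariance and apply Proposition 1. Two parts of the Stein kernel contribute at every scale. One involves pairs of distinct observations and is controlled by a second integration by parts. The other is also present for independent data and is close to a quadratic form in $V_t$.

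Rescaling the innovations preserves (A), so for the upper bounds we may take $J=[-1,1]$. Let $\mathbb T=[-4,4)$ and

$$\ell=\log n,\qquad h=\sqrt t,\qquad h_0=\ell/n,\qquad t_0=h_0^2,\qquad \alpha_n=\bar\sigma_n/\sqrt n .$$

We write $\lesssim$ for inequalities up to a constant independent of $n$, $t$ and $x$. In Case I, $\alpha_n\lesssim1$. In both cases $\sum_{j<n}|c_j|\lesssim\alpha_n$, since each half of this sum is a lower bound for at least $n/3$ of the $d_k$.

We use four standard estimates, with $t_0\le t\le1$.

First, Pinelis [21, Theorem 4.1] proved that for Hilbert-valued martingale differences $\omega_k$ and $q\ge2$,

$$\Big\|\sum\omega_k\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum\mathbb E_{k-1}|\omega_k|^2\Big)^{1/2}\Big\|_q+Cq\,\big\|\max|\omega_k|\big\|_q,\tag{8}$$

with an absolute constant $C$. In particular, if $|\omega_k|\le v_k(1+|\eta_k|)^r$ and $v_k$ is $\mathcal F_{k-1}$-measurable, then

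$$\Big\|\sum\omega_k\Big\|_q\le C_{q,r}\Big\|\Big(\sum v_k^2\Big)^{1/2}\Big\|_q,\qquad C_{q,0}\le Cq.\tag{9}$$

Second, let $G$ be a centred Gaussian field on $\mathbb T$ with $\operatorname{Var}G(y)+t\operatorname{Var}G'(y)\le s^2$. Sobolev's inequality on arcs of length $h$ gives

$$\big\||G|_\infty\big\|_q\le Cs\sqrt q\,h^{-1/q}.\tag{10}$$

One may take $s\asymp h^{-1}$ for $Z_t$, and $s\asymp h^{-j-1/2}$ for $Z_t^{(j)}$ with $j\ge1$.

Third, let $\Phi$ be a random linear functional and $t'\in[t/2,t]$. The semigroup property and Hölder's inequality give

$$\Big\|\sup_x|\Phi(p_{t',x})|\Big\|_q\le Ch^{-1/q}\sup_y\|\Phi(p_{t'/2,y})\|_q.\tag{11}$$

We use (10) and (11) either with a large fixed $q$, or with $q\asymp\ell$, in which case $h^{-1/q}\lesssim1$. All estimates at fixed $x$ to which we apply (11) hold uniformly for kernels $p_{t',x}$ with $t'\in[t/4,t]$.

Fourth, cover $[-4,4]$ by consecutive intervals of length $h_0$, and let $\ell\,\Xi$ be the largest number of observations in one of them. Since $f_1$ is bounded, each such count has exponential moment at most $e^{C\ell}$. Therefore $\|\Xi\|_{2\ell}\lesssim1$. For $t'\in[t/4,t]$ and $0\le\Psi\lesssim p_{t',x}\mathbf 1_{(-4,4)}$,

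$$\sum_{k=1}^n\Psi(X_k)\lesssim n\,\Xi,\qquad \sum_{k=1}^n\Psi(X_k)^2\lesssim n\,\Xi/h.\tag{12}$$

We now pass to the circle. Choose the following smooth functions:

* $\chi,\tilde\chi\ge0$ on $\mathbb T$, with $\chi^2+\tilde\chi^2=1$, $\chi=1$ on $[-2,2]$ and $\operatorname{supp}\chi\subset(-3,3)$;
* $\kappa$, supported in $(3,4)$, with $\int\kappa^2=1$;
* $\vartheta$ on $\mathbb R$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$.

Put $w=\chi/\sqrt f$. Functions supported in $(-3,3)$ are regarded as defined on both $\mathbb T$ and $\mathbb R$. With an independent white noise $W^0$ on $\mathbb T$, let

$$T_0\varphi=w\varphi+\langle\varphi,\kappa\rangle\vartheta,\qquad T_1\varphi=\tilde\chi\varphi-\langle\varphi,\kappa\rangle\kappa,\qquad \xi^0(\varphi)=\nu(T_0\varphi)+W^0(T_1\varphi).$$

For $x\in J$, the function $\varphi_x=\sqrt f\,(\mathbf 1_{(-\infty,x]}-\vartheta)+\kappa$ satisfies

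$$T_0\varphi_x=\mathbf 1_{(-\infty,x]},\qquad T_1\varphi_x=0.\tag{13}$$

Let $\Gamma(a,g)=\operatorname{Cov}(\nu(a),\nu(g))$. For Theorem 1(b), let $\Gamma$ denote the limit of this form instead. Define an operator $\Lambda$ on $L^2(\mathbb T)$ by

$$\langle\Lambda\varphi,\psi\rangle=\Gamma(T_0\varphi,T_0\psi)+\langle T_1\varphi,T_1\psi\rangle .$$

For functions on $\mathbb R$ put

$$|a|_{-m}=\sup\Big\{\Big|\int au\Big|:\ \sum_{i\le m}|u^{(i)}|_{L^1}\le1\Big\}.$$

Note that $|a|_{-2}\le\min(|a|_\infty,|a|_{L^1})$ and $|a'|_{-2}\le|a|_{L^1}$.

**LEMMA 1** *Let $Q(a,g)=n^{-1}\sum_k\mathbb E_{k-1}[U_k(a)U_k(g)]$. For all fixed $m$ and $q$ we have $\|\nu(a)\|_q\lesssim|a|_\infty$,*

$$\Big|\Gamma(a,g)-\int agf\Big|\lesssim|a|_{-m}|g|_{-m},$$

$$\sqrt n\,\|Q(a,g)-\Gamma(a,g)\|_q\lesssim\alpha_n\big(|ag|_{-m}+|a|_{-m}|g|_{-m}\big).$$

**LEMMA 2** *For large $n$, $cI\le\Lambda\le CI$. In Case I this also holds for the limiting covariance. The operators $\Lambda^{\pm1/2}-I$ have smooth kernels, each derivative of which is bounded uniformly in $n$.*

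Put $\xi=\Lambda^{-1/2}\xi^0$ and $T=T_0\Lambda^{-1/2}$. By Lemmas 1 and 2, $\xi^0-\xi=\sum_j\xi^0(e_j)(I-\Lambda^{-1/2})e_j$ is a smooth function, and

$$\big\||\xi^0-\xi|_\infty\big\|_q\lesssim1,\qquad T\varphi=w\varphi+S\varphi,\qquad |S\varphi|_{C^1}+|S(\varphi')|_{C^1}\lesssim|\varphi|_{L^1}.\tag{14}$$

Moreover, $(T\varphi)'$ is supported in $[-3,3]$. By (4) and Gaussian integration by parts for $W^0$, identity (5) holds with

$$\varepsilon(\psi,\varphi)=(\tau-\Gamma)(T\psi,T\varphi).$$

We apply Proposition 1 and set $u_t=\sqrt n\,P_tr_t$ and $\Delta_t=\xi-W-R_t$. Then

$$\sqrt n\,(\xi-W)=\sqrt n\,\Delta_{t_0}+\int_{t_0}^\infty(u_t-u_t'')\,dt.\tag{15}$$

For a distribution $\pi$ with a bounded primitive, let $[\pi]_h$ be the supremum of $|\pi(A)|$ over arcs $A$ of length at most $h$. Let $[\pi]$ be the supremum over all arcs.

Fix $\delta\in(0,1/8)$ and put

$$\mu_t=\alpha_nt^{-3/4-\delta}\ \ (t\le1),\qquad \mu_t=\alpha_ne^{-t/2}\ \ (t>1).$$

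A term depending on $(t,x)$ is called *negligible* if its supremum in $x$ has $L^q$ norm $\lesssim\mu_t$ for every fixed $q$. Observe that $\int_0^\infty\mu_t\,dt\lesssim\alpha_n$. Finally, for $t'\in[t/4,t]$ write

$$\Psi=wp_{t',x},\qquad \zeta=TZ_t,\qquad A_l=\sum_{1\le k<l}c_{l-k}\Psi(X_k),\qquad \Pi(g)=\frac1{\sqrt n}\sum_{l=1}^nA_lM_l(g').$$

**LEMMA 3** *For $t_0\le t\le1$ and $t'\in[t/2,t]$, both*

$$\sqrt n\,\varepsilon(p_{t',x},Z_t)\qquad\text{and}\qquad \sqrt n\,\varepsilon(p_{t',x}',Z_t)+M(\Psi\zeta')+\Pi(\zeta)$$

*are negligible. For $t>1$, $u_t$ and each of its derivatives are negligible.*

**LEMMA 4** *Let $\ell^*=\ell$ in Case I and $\ell^*=\ell^2$ in Case II. For $t_0\le t\le1$ and $j\ge0$,*

$$\big\||u_t|_\infty\big\|_q\lesssim\mu_t,\qquad \big\||u_t^{(j+1)}|_\infty\big\|_q\lesssim h^{-j}\Big(\mu_t+\frac{\ell^*}t\Big).$$

*Moreover, $\sqrt n\,\|[\Delta_{t_0}]\|_q\lesssim\ell$.*

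In Case I, Lemma 4 gives the error $\ell^2$. The next two lemmas, in which $t'=t$, remove the extra logarithm.

**LEMMA 5** *In Case I,*

$$\int_{t_0}^1\Big\|\sup_x\big|\mathbb E[\Pi(\zeta)|\mathcal G_t]\big|\Big\|_q\,dt\lesssim\ell .$$

**LEMMA 6** *In Case I,*

$$\Big\|\sup_{x\in J}\Big|\int_{t_0}^1\mathbb E[M(\Psi\zeta')|\mathcal G_t]\,dt\Big|\Big\|_q\lesssim\ell .$$

*Proof of Theorems 1(a), 1(b) and 2(a).* Let

$$\mathcal E_n=\sqrt n\sup_{A\subset J}|(\xi-W)(A)|+\sqrt n\sup_{|\varphi|_{C^2}\le1}|(\xi-W)(\varphi)|,$$

where $A$ ranges over intervals. By (15),

$$\mathcal E_n\lesssim\sqrt n\,[\Delta_{t_0}]+\int_{t_0}^\infty|u_t|_\infty\,dt+\sup_{x\in J}\Big|\int_{t_0}^\infty u_t'(x)\,dt\Big|.$$

In Case II, Lemmas 3 and 4 give $\|\mathcal E_n\|_q\lesssim\ell^3+\alpha_n$.

In Case I, note that $u_t'(x)=-\sqrt n\,r_t(p_{t,x}')$. By Lemma 3, for $t\le1$ this equals $\mathbb E[M(\Psi\zeta')+\Pi(\zeta)|\mathcal G_t]$ up to a negligible term. Lemmas 4–6 therefore give $\|\mathcal E_n\|_q\lesssim\ell$.

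Put $G_n(x)=W(\Lambda^{1/2}\varphi_x)$. By (13), this process has the required covariance, and

$$\nu(\mathbf 1_{(-\infty,x]})-G_n(x)=(\xi-W)(\Lambda^{1/2}\varphi_x).$$

By Lemma 2, $\Lambda^{1/2}\varphi_x$ is the sum of a function of bounded variation supported in $J$ and a smooth function, with uniform bounds. Thus $G_n$ is continuous, and the last display is $\lesssim\mathcal E_n/\sqrt n$ uniformly in $x\in J$. ∎

*Proof of Theorem 1(c).* After rescaling, $J\subset[-1,1]$. For a small $\theta>0$, take $\lfloor|J|/(\theta h_0)\rfloor$ disjoint intervals $A\subset J$ of length $\theta h_0$. By Lemma 2, the increments $G_n(A)$ have variances at most $C\theta h_0$, and their pairwise differences have variances at least $c\theta h_0$.

Sudakov's minoration and Gaussian concentration give $\min_A\sqrt n\,G_n(A)\le-c'\sqrt\theta\,\ell$ with probability tending to one, where $c'$ does not depend on $\theta$. The corresponding increments of $n(F_n-F)$ are all at least $-|f|_\infty\theta\ell$. It suffices to choose $\theta$ so that $|f|_\infty\theta<c'\sqrt\theta$. ∎

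*Proof of Theorem 2(b).* Choose $x\in J$ at which $\operatorname{Var}\mathbb M_1(x)$ has nonzero derivative. Write $M_k=M_k(\mathbf 1_{(-\infty,x]})$ and $v(z)=F_1(x-z)(1-F_1(x-z))$. The martingale property gives

$$\mathbb E\,\mathbb M_n(x)^3=\mathcal O(n)+3\sum_{1\le k<s\le n}\mathbb E[M_kv(\hat X_s)].$$

The variable $v(\hat X_s-c_{s-k}\eta_k)$ does not involve $\eta_k$, so it is orthogonal to $M_k$. By Taylor's formula,

$$\mathbb E[M_kv(\hat X_s)]=c_{s-k}\,\mathbb E[M_k\eta_kv'(\hat X_s)]+\mathcal O(c_{s-k}^2).$$

As $s-k\to\infty$, the last expectation tends to $\mathbb E[M_1\eta_1]\,\mathbb Ev'(\hat X_1)$. The first factor is negative, and the second is nonzero by the choice of $x$. Hence

$$\big|\mathbb E(\mathbb M_n(x)/\sqrt n)^3\big|\asymp n^{1/2-\beta}L(n)\asymp\sigma_n/n.$$

A centred Gaussian variable has third moment zero, and the third moment is Lipschitz on bounded subsets of $L^3$. Since $\|\mathbb M_n(x)/\sqrt n\|_3\lesssim1$, the assertion follows. ∎

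*Proof of Theorem 3.* Apply the construction to an interval containing the supports of all the functions $a=b^{-1}K((x-\cdot)/b)$, and let $W_n$ be a primitive of $W$ on that interval. Then $\nu(a)=\xi^0(a\sqrt f)$. By (14), this differs from $\xi(a\sqrt f)$ by a quantity whose supremum over $x$ and $b$ is bounded in $L^q$. Integration by parts gives $|(\xi-W)(a\sqrt f)|\lesssim\mathcal E_n/(b\sqrt n)$. This proves (a).

For (b) use Case II. We have

$$\hat f_n(x)-\mathbb E\hat f_n(x)=\frac{\nu(a)}{\sqrt n}+\frac1n\int aH_n,\qquad H_n(y)=\sum_{k=1}^n\big(f_1(y-\hat X_k)-f(y)\big).$$

Both $H_n(y)$ and $H_n'(y)$ are centred and Lipschitz in $\eta_i$ with constant $\lesssim d_i$. By (9) and Sobolev's inequality, the supremum of $|H_n|$ on a compact interval has $L^q$ norm $\lesssim\sigma_n$.

Next, $|(\xi-W)(a\sqrt f)|\lesssim[\xi-W]_b/b$. In (15), use the bound of Lemma 4 on $u_t'$ for $t\le b^2$, and the bound on $u_t''$ for $t>b^2$. This gives

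$$\sqrt n\,\big\|[\xi-W]_b\big\|_q\lesssim\ell^3+\alpha_nb^{1/2-2\delta}.$$

The contribution of the last term to $\mathcal D_n(b)$ is at most a constant times

$$\frac{\sigma_n}n\,\frac{n^{2\delta}}{\sqrt{nb}}\le\frac1{nb}+\Big(\frac{\sigma_n}n\Big)^2n^{4\delta}.$$

Taking $4\delta<\beta-1/2$ completes the proof. ∎

*Proof of Lemma 1.* Put $a_j(z)=\mathbb Ea(z+\sum_{i<j}c_i\eta_i)$. For $j\ge1$, the function $a_j$ and each of its derivatives are $\lesssim|a|_{-m}$, uniformly in $j$. For $s>k$,

$$\mathcal P_ka(X_s)=\int\big[a_{s-k}(X_{s,k-1}+c_{s-k}\eta_k)-a_{s-k}(X_{s,k-1}+c_{s-k}v)\big]f_1(v)\,dv .$$

Hence in Case I, for $i<k$ and $r\ge0$,

$$\begin{aligned}|D_k^rN_k(a)|&\lesssim|a|_{-m}(1+|\eta_k|)\,d_k,\\ |D_iD_k^rN_k(a)|&\lesssim|a|_{-m}(1+|\eta_k|)\sum_{s=1}^n|c_{s-k}c_{s-i}|.\end{aligned}\tag{16}$$

The factor $1+|\eta_k|$ may be dropped if $r\ge1$. The bound on $\nu(a)$ now follows from (9).

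Write $nQ(a,g)=\sum_{k=1}^n(ag)_1(\hat X_k)+\sum_kQ_k$. Here $Q_k$ consists of $\mathbb E_{k-1}[N_k(a)N_k(g)]$ and, for $k\ge1$, of $-a_1(\hat X_k)g_1(\hat X_k)$ and two mixed terms of the form

$$\mathbb E_{k-1}[a(X_k)N_k(g)]=\int a(y)\,\big(N_k(g)f_1\big)(y-\hat X_k)\,dy,$$

where $N_k(g)$ is viewed as a function of $\eta_k$. Since $f_1$ is a Schwartz function, (16) gives

$$\sum_k|Q_k|\lesssim n|a|_{-m}|g|_{-m},\qquad \sum_k|D_iQ_k|\lesssim d_i|a|_{-m}|g|_{-m}.$$

In Case II only the terms $-a_1g_1$ are present, and these bounds are immediate. The first bound proves the assertion on $\Gamma=\mathbb EQ$. Furthermore, $\sum_k|D_i(ag)_1(\hat X_k)|\lesssim d_i|ag|_{-m}$. Applying (9) to $\sum_i\mathcal P_iQ$ proves the assertion on $Q-\mathbb EQ$.

The same computation for a single pair of observations gives, for $j\ge1$,

$$|\operatorname{Cov}(a(X_0),g(X_j))|\lesssim\theta_j|a|_{-m}|g|_{-m},\qquad \theta_j=\sum_i|c_ic_{i+j}|.$$

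In Case I, therefore, $\mathbb EQ(a,g)$ differs from its limit by at most

$$C|a|_{-m}|g|_{-m}\sum_j\min(1,j/n)\,\theta_j.\tag{17}$$

The sum tends to zero, and it is $\mathcal O(n^{-1/2})$ under the hypothesis of Theorem 1(b). So the lemma holds for that choice of $\Gamma$ too. ∎

*Proof of Lemma 2.* We have $|T_0\varphi|_{-m}\lesssim|\varphi|_{H^{1-m}}$ and $w^2f+\tilde\chi^2=1$. By Lemma 1, $\Lambda-I$ is thus bounded from $H^{-m}$ to $H^m$ for every $m$, uniformly in $n$. Once $\Lambda\ge cI$ is known, the functional calculus gives

$$\Lambda^{\pm1/2}-I=\pm\tfrac12(\Lambda-I)+(\Lambda-I)B_\pm(\Lambda-I)$$

with uniformly bounded operators $B_\pm$ on $L^2$. This proves the assertion on kernels.

In Case II, $\Lambda$ does not depend on $n$. In Case I it converges in operator norm, by (17). The limit is a nonnegative compact perturbation of $I$, so it remains to show that its null space is trivial.

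A null vector $\varphi$ is smooth and satisfies $T_1\varphi=0$, and $a=T_0\varphi$ has limiting variance zero. It suffices to prove that $a$ is constant. Indeed, its values near $\pm\infty$ then give $a=0$ and $\langle\varphi,\kappa\rangle=0$, whence $\chi\varphi=\tilde\chi\varphi=0$. In Case II constancy follows from $\mathbb E\operatorname{Var}(a(X_1)|\mathcal F_0)=0$ and $f_1>0$.

In Case I the limiting variance is $\|\sum_{j\ge0}\mathcal P_0a(X_j)\|_2^2$. Differentiating this vanishing series in $\eta_0$ gives

$$\sum_{j\ge0}c_j\,a_j'\Big(c_jx+\sum_{m\ge1}(c_{j+m}-c_jc_m)\eta_{-m}\Big)=0,\qquad x=X_0 .$$

Fix $r$. By continuity and the positivity of $f_1$, this identity holds for all values of $x,\eta_{-1},\dots,\eta_{-r}$, for almost every value of the remaining innovations.

Each $a_j'$ vanishes at infinity. Send $(\eta_{-1},\dots,\eta_{-r})$ to infinity along a ray that is orthogonal to none of the nonzero vectors $(c_{j+m}-c_jc_m)_{1\le m\le r}$, and then let $r\to\infty$. Dominated convergence gives

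$$\sum_{j\in\mathcal J}c_ja_j'(c_jx)=0,\qquad \mathcal J=\{j:\ c_j\ne0,\ c_{j+m}=c_jc_m\text{ for all }m\ge0\}.$$

The set $\mathcal J$ is closed under sums and nonnegative differences. If $\mathcal J=\{0\}$, then $a'=0$. Otherwise $\mathcal J$ consists of the multiples of some $j_0\ge1$, and $\varrho=c_{j_0}$ satisfies $|\varrho|<1$. In terms of the Markov operator $\mathcal Ag(x)=g_{j_0}(\varrho x)$, the identity reads $\sum_{k\ge0}\varrho^k\mathcal A^ka'=0$. Applying $I-\varrho\mathcal A$ gives $a'=0$. ∎

*Proof of Lemma 3.* By (14), $a=Tp_{t',x}'$ has the form $\Psi'+a^\circ$, where $|\Psi|_{L^1}\lesssim1$ and $a^\circ$ is bounded in $L^1+L^\infty$. In particular $|a|_{-2}\lesssim1$. Equations (2), (3) and (16) give, for some fixed $r$,

$$\gamma_k(a)=-\mathbf 1_{\{k\ge1\}}\Psi(X_k)+\gamma_k^\circ,\qquad |\gamma_k^\circ|\lesssim d_k'(1+|\eta_k|)^r.$$

Here $d_k'=d_k$ in Case I and $d_k'=\mathbf 1_{\{k\ge1\}}$ in Case II, so that $\sum_{k\le n}d_k'^2\lesssim n$.

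Let $g\in C_b^1$ be deterministic. Since $ag=(\Psi g)'-\Psi g'+a^\circ g$, Lemma 1 gives

$$\sqrt n\,\|(Q-\Gamma)(a,g)\|_q\lesssim\alpha_n|g|_{C^1}.$$

By (2), $\mathbb E_{l-1}[\gamma_l(a)D_lU_l(g)]=\mathbb E_{l-1}[U_l(a)U_l(g)]$. Therefore

$$\sqrt n\,(\tau-Q)(a,g)=\frac1{\sqrt n}\sum_l\Big\{\mathcal P_l\big[\gamma_l(a)D_lU_l(g)\big]+\sum_{k<l}\gamma_k(a)D_kU_l(g)\Big\},\tag{18}$$

which is a sum of martingale differences. For $l\ge1$ we have $D_lM_l(g)=g'(X_l)$, and $D_kM_l(g)=c_{l-k}M_l(g')$ if $k<l$. Thus the part of (18) containing both $\Psi$ and $M_l$ is $-M(\Psi g')-\Pi(g)$. Two kinds of terms remain.

For the terms containing $\gamma_k^\circ$, use

$$|D_lU_l(g)|\lesssim|g|_{C^1},\qquad |D_kU_l(g)|\lesssim|g|_{C^1}(1+|\eta_l|)\,\theta_{l-k}\quad(k<l).$$

In Case II, $\theta_j$ may be replaced by $|c_j|\mathbf 1_{\{j<n\}}$. In either case the sum of these weights is $\lesssim\alpha_n$. By (9) and Young's convolution inequality, these terms have $L^q$ norm $\lesssim\alpha_n|g|_{C^1}$.

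For the terms containing both $\Psi$ and $N_l$, the same bounds hold with $N_l$ and $|g|_\infty$ in place of $U_l$ and $|g|_{C^1}$, by (16). Apply (8) to the terms with $k=l$, using $\mathbb E_{l-1}\Psi(X_l)^2+|\Psi|_\infty\lesssim1/h$. Apply (9), Young's inequality and (12) to those with $k<l$. The resulting bound is $Ch^{-1/2}|g|_\infty$.

Now condition on $Z_t$ and take $g=\zeta$. By (10) and (14), the total remainder has $L^q$ norm $\lesssim\alpha_nh^{-3/2-1/q}$. By (11) with $q\ge1/\delta$, it is negligible.

For $a=Tp_{t',x}$ the same argument applies with $a=a^\circ$ and no $\Psi$. For $t>1$ it applies in this way to every derivative of $p_{t,x}$, and $\||Z_t|_{C^1}\|_q\lesssim e^{-t/2}$. The supremum in $x$ is then controlled by Sobolev's inequality. ∎

*Proof of Lemma 4.* The bound on $u_t$ follows from Lemma 3. Since $nh\ge\ell$, conditioning on $Z_t$ and using (8) and (10) gives

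$$\|M(\Psi\zeta')\|_\ell\lesssim\sqrt{\ell/h}\,\big\||\zeta'|_\infty\big\|_\ell\lesssim\ell/t .$$

The covariance operator of $\zeta'$ on $L^2(\mathbb R)$ has trace $\lesssim h^{-3}$ and norm $\lesssim h^{-2}$. By Gaussian concentration,

$$\big\||\zeta'|_{L^2}\big\|_\ell\lesssim h^{-3/2}+\sqrt\ell\,h^{-1}.$$

In Case I, $\max|A_l|\lesssim1/h$ and $\sum A_l^2\lesssim n\Xi/h$. Also $\mathbb E_{l-1}M_l(g')^2\lesssim|g'|_{L^2}^2$. So (8) and (11) yield

$$\Big\|\sup_x|\Pi(\zeta)|\Big\|_\ell\lesssim\frac1t\Big(\sqrt\ell+\ell\sqrt h+\frac{\ell^{3/2}}{\sqrt{nh}}\Big)\lesssim\frac\ell t.\tag{19}$$

In Case II write $A_l=A_l'+A_l''$, where $A_l'=\sum_{k<l}c_{l-k}M_k(\Psi)$. Since $|A_l''|\lesssim\alpha_n$, the contribution of $A_l''$ to $\Pi(\zeta)$ is negligible by (9). The vector $(A_l')_{l\le n}$ is a sum over $k$ of Hilbert-valued martingale differences of norms $\lesssim|M_k(\Psi)|$. By (8),

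$$\Big\|\Big(\sum A_l'^2\Big)^{1/2}\Big\|_\ell\lesssim\sqrt{\ell n/h}.$$

By (9) and (10), its contribution to $\Pi(\zeta)$ has $L^\ell$ norm $\lesssim\ell^2/t$.

Lemma 3 with $t'=t/2$, together with (11), now gives

$$\sqrt n\,\big\||(P_{t/2}r_t)'|_\infty\big\|_q\lesssim\mu_t+\ell^*/t.$$

Applying $P_{t/2}$ once more proves the bounds on the derivatives of $u_t$.

Finally, (6) gives

$$\Delta_{t_0}=(I-P_{t_0})\xi-(I-P_{t_0})Z_{t_0}-(W-V_{t_0}).$$

The last two terms are Gaussian, with covariances at most $I-P_{t_0}$. Their values on an arc $A$ have variance $\lesssim\min(|A|,h_0)$. By Dudley's bound and Gaussian concentration, their suprema over arcs have $L^q$ norms $\lesssim\sqrt{h_0\ell}=\ell/\sqrt n$.

The operator $P_t$ is $e^{-t}$ times an average of Gaussian translations of size $h$. Hence $[(I-P_{t_0})\xi]\lesssim[\xi]_{h_0}$. For an arc $A$ of length at most $h_0$,

$$\xi(A)=\nu(w\mathbf 1_A)+W^0(\tilde\chi\mathbf 1_A)+\big(\nu(\vartheta)-W^0(\kappa)\big)\int_A\kappa-\int_A(\xi^0-\xi).$$

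The first term is $\lesssim(1+\Xi)\ell/\sqrt n$. The supremum of the second has $L^q$ norm $\lesssim\ell/\sqrt n$, by the Brownian modulus of continuity. The suprema of the other two have $L^q$ norms $\lesssim h_0$. ∎

*Proof of Lemma 5.* Put $H=\min(nh,1/h)^{1/2}$. We claim that

$$\Big\|\sup_x\big|\mathbb E[\Pi(\zeta)|\mathcal G_t]\big|\Big\|_q\lesssim\frac{\ell^2}{t\sqrt H}.\tag{20}$$

The integral of this bound over $\{H\ge\ell^4\}$ is $\mathcal O(1)$. The remaining values of $t$ have $dt/t$-measure $\mathcal O(\log\ell)$. By the first inequality in (19), they contribute $\lesssim\sqrt\ell\log\ell+\ell$. Thus (20) implies the lemma.

Split $\zeta=\zeta^\sharp+\zeta^\flat$, where $\zeta^\sharp=w(I-P_{tH^2})Z_t$. Since $C_t^{-1}\le(t\mathcal L)^{-1}$, summation over frequencies gives

$$\operatorname{Var}\zeta^\sharp(y)\lesssim H/h,\qquad \operatorname{Var}(P_{tH^2}Z_t)'(y)\lesssim h^{-3}/H .$$

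By (10) and (14),

$$\big\||\zeta^\sharp|_\infty\big\|_{2\ell}\lesssim\sqrt{\ell H/h},\qquad \big\||(\zeta^\flat)'|_\infty\big\|_{2\ell}\lesssim\sqrt{\ell/H}\;h^{-3/2}.$$

It follows from (9), (11) and (12) that $\Pi(\zeta^\flat)$ satisfies the bound (20) even without conditioning.

For the other part, let

$$\Theta(y,z)=\zeta^\sharp(y)\zeta'(z)-\mathbb E[\zeta^\sharp(y)\zeta'(z)].$$

Let $\Phi$ be a $C_b^1$ function of finitely many coordinates of $Y_t$. In $\mathbb E[A_s(\zeta^\sharp)'(X_s)\Phi]$, integrate by parts in $\eta_s$, on which $A_s$ does not depend. We have

$$D_s\Phi=n^{-1/2}\sum_j\partial_j\Phi\sum_{l=s}^nc_{l-s}(Te_j)'(X_l).$$

Then remove $\partial_j$ by Gaussian integration by parts, conditionally on the observations. This gives $\mathbb E[\Pi(\zeta^\sharp)|\mathcal G_t]=\mathbb E[\Pi_1-\Pi_2|\mathcal G_t]$, where

$$\Pi_1=\frac1{\sqrt n}\sum_{s=1}^nA_s\,\mathcal P_s\big[\zeta^\sharp(X_s)\rho(\eta_s)\big],\qquad \Pi_2=\frac1n\sum_{1\le s\le l\le n}c_{l-s}A_s\Theta(X_s,X_l).$$

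Here and below, projections are taken with $Z_t$ held fixed. By (9) and (11), with a fixed $q\ge2$,

$$\Big\|\sup_x|\Pi_1|\Big\|_q\lesssim\sqrt{\ell H}\,h^{-1-1/q}\le\sqrt{\ell hH}/t.$$

We divide $\Pi_2$ into three parts and bound each in $L^\ell$.

(i) Subtract from the $l$th inner sum its conditional expectation given $\mathcal F_{l-1}$. The resulting martingale differences are bounded by $2|\Theta|_\infty\sum_{s\le l}|c_{l-s}A_s|$, and $\||\Theta|_\infty\|_\ell\lesssim\ell\sqrt H/t$. By (9), Young's inequality and (12), this part is

$$\lesssim\ell^2t^{-1}\sqrt{H/(nh)}.$$

(ii) For $s<l$, integration by parts in $\mathbb E_{l-1}\Theta(X_s,X_l)$ moves the derivative from $\zeta$ to $f_1$. Since $\||\zeta|_\infty\|_{2\ell}\lesssim\sqrt\ell/h$ and $\sum|A_s|\lesssim n\Xi$, these conditional expectations contribute $\lesssim\ell t^{-1}\sqrt{hH}$.

(iii) The conditional expectations with $s=l$ contribute $\int\Theta(y,y)v(y)\,dy$, where

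$$v(y)=n^{-1}\sum_sA_sf_1(y-\hat X_s),\qquad |v|_\infty\lesssim\Xi.$$

Given the innovations, this is a centred Gaussian quadratic form. Its variance is at most $2|v|_\infty^2\,\mathbb E|\zeta^\sharp|_{L^2}^2$ times the norm of the covariance operator of $\zeta'$. This is $\lesssim\Xi^2H/h^3$. By hypercontractivity, the contribution is $\lesssim\ell t^{-1}\sqrt{hH}$.

Both $hH$ and $H/(nh)$ are at most $1/H$. Now (11) gives (20). ∎

*Proof of Lemma 6.* We first replace $M(\Psi\zeta')$ by $\xi(\Psi Z_t')$. Since $|\zeta'-wZ_t'|_\infty\lesssim|Z_t|_\infty$, the term $M(\Psi(\zeta'-wZ_t'))$ is negligible by (8), (10) and (11). The term $(M-\nu)(w\Psi Z_t')$ is negligible by (9) and (16), because $|w\Psi Z_t'|_{-2}\lesssim|Z_t'|_\infty$. Furthermore,

$$\nu(w\Psi Z_t')=\xi(\Psi Z_t')+(\xi^0-\xi)(\Psi Z_t')-W^0(\tilde\chi\Psi Z_t').$$

The second term is negligible by (14). The third is negligible for $x\in J$, since $\tilde\chi$ vanishes on $[-2,2]$ and so $|\tilde\chi\Psi|_{C^1}\lesssim e^{-c/t}$.

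Next we replace $(\xi,Z_t)$ by the Gaussian pair $(W,\tilde Z_t)$, where

$$\tilde Z_t=V_t-C_t^{-1}(W-V_t).$$

By (6),

$$Z_t-\tilde Z_t=R_t-C_t^{-1}\Delta_t.\tag{21}$$

Put $\ell_t=\ell\,(1+\log(t/t_0))$. Integrating the bounds of Lemma 4 gives

$$\sqrt n\,\|[\Delta_t]\|_q\lesssim\ell_t,\qquad \sqrt n\,\big\||R_t^{(j)}|_\infty\big\|_q\lesssim\ell h^{-j-1}\quad(j=0,1,2).$$

Let $k_t$ be the convolution kernel of $C_t^{-1}=\sum_{m\ge1}P_{mt}$. It is nonnegative and has mass at most $1/t$. The function $t\mathcal Lk_t$ is the periodization of $h^{-1}g_t(\cdot/h)$, where $g_t$ has Fourier transform $(t+\omega^2)/(e^{t+\omega^2}-1)$. The functions $g_t$, $0<t\le1$, form a bounded family in the Schwartz space. Hence $|k_t^{(j+1)}|_{L^1}\lesssim h^{-j-1}$ for $j=1,2$.

Integration by parts in (21), and the identity $\xi-W=\Delta_t+R_t$, now yield

$$\sqrt n\,\big\||(Z_t-\tilde Z_t)^{(j)}|_\infty\big\|_q\lesssim\ell_th^{-j-1}\quad(j=1,2),\qquad \sqrt n\,\big\|[\xi-W]_h\big\|_q\lesssim\ell_t.\tag{22}$$

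Integration by parts on arcs of length $h$ shows that

$$|\pi(\Psi g)|\lesssim h^{-1}[\pi]_h\big(|g|_\infty+h|g'|_\infty\big).$$

Apply this to $(\pi,g)=(\xi-W,Z_t')$ and to $(\pi,g)=(W,Z_t'-\tilde Z_t')$. By (10), (22), the bound $\|[W]_h\|_q\lesssim\sqrt{h\ell}$ and Hölder's inequality,

$$\Big\|\sup_x\big|\xi(\Psi Z_t')-W(\Psi\tilde Z_t')\big|\Big\|_q\lesssim\frac{\sqrt\ell\,\ell_t}{t\sqrt{nh}} .$$

The integral of this bound over $[t_0,1]$ is $\lesssim\ell^{3/2}/\sqrt{nh_0}=\ell$.

It remains to treat the Gaussian term. By Proposition 1, $W-V_t$ is independent of $\mathcal G_t$ and has covariance $I-P_t$. Consequently

$$\mathbb E[W(\Psi\tilde Z_t')|\mathcal G_t]=\int\Psi V_tV_t'-\sum_je^{-t\lambda_j}\int\Psi e_je_j'=\int\Psi V_tV_t',$$

because the sine and cosine terms cancel at each frequency.

Take a grid of mesh $h_0$ on $\mathbb T$. If $x'$ is the grid point nearest to $x$, then $p_{t,x}\lesssim p_{2t,x'}$ for $t_0\le t\le1$. Therefore

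$$\Big|\int_{t_0}^1\!\int\Psi V_tV_t'\,dy\,dt\Big|\lesssim\sum_{j=0}^1\int_{t_0}^1\!\int\big(t^{(2j+1)/4}V_t^{(j)}(y)\big)^2p_{2t,x'}(y)\,dy\,\frac{dt}t.\tag{23}$$

We have $\mathbb E[V_s(y)V_t(z)]=p_{\max(s,t),y}(z)$. Thus each of the two rescaled fields in (23) has covariance bounded in absolute value by

$$C\big(\min(s,t)/\max(s,t)\big)^{1/4}.$$

On $L^2(p_{2t,x'}(y)\,dy\,dt/t)$, its covariance operator therefore has trace $\lesssim\ell$ and, by Schur's test, norm $\lesssim1$. Each summand $\mathcal Y$ on the right of (23) then satisfies $\mathbb Ee^{c\mathcal Y}\le e^{C\ell}$. The grid has $\mathcal O(n)$ points, so the maximum over the grid has $L^q$ norm $\lesssim\ell$. ∎

## References

[1] Komlós, J., Major, P. and Tusnády, G., 1975, An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **32**, 111–131.

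[2] Bryk, A. and Mielniczuk, J., 2005, Asymptotic properties of density estimates for linear processes: application of projection method. *Journal of Nonparametric Statistics*, **17**, 121–133.

[3] Wu, W.B. and Mielniczuk, J., 2002, Kernel density estimation for linear processes. *Annals of Statistics*, **30**, 1441–1459.

[4] Helson, H. and Sarason, D., 1967, Past and future. *Mathematica Scandinavica*, **21**, 5–16.

[5] Berkes, I., Hörmann, S. and Schauer, J., 2009, Asymptotic results for the empirical process of stationary sequences. *Stochastic Processes and their Applications*, **119**, 1298–1324.

[6] Dedecker, J., Merlevède, F. and Rio, E., 2013, Strong approximation results for the empirical process of stationary sequences. *Annals of Probability*, **41**, 3658–3696.

[7] Dedecker, J., Merlevède, F. and Rio, E., 2014, Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. *Electronic Journal of Probability*, **19**, no. 9.

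[8] Berkes, I., Liu, W. and Wu, W.B., 2014, Komlós–Major–Tusnády approximation under dependence. *Annals of Probability*, **42**, 794–817.

[9] Merlevède, F. and Rio, E., 2015, Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electronic Journal of Probability*, **20**, no. 14.

[10] Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes, 2026. Preprint, arXiv:2612.25775.

[11] Neumann, M.H., 1998, Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Annals of Statistics*, **26**, 2014–2048.

[12] Liu, W. and Wu, W.B., 2010, Simultaneous nonparametric inference of time series. *Annals of Statistics*, **38**, 2388–2421.

[13] Ho, H.C. and Hsing, T., 1996, On the asymptotic expansion of the empirical process of long-memory moving averages. *Annals of Statistics*, **24**, 992–1024.

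[14] Chatterjee, S., 2012, A new approach to strong embeddings. *Probability Theory and Related Fields*, **152**, 231–264.

[15] Krishnapur, M., 2020, One idea and two proofs of the KMT theorems. Preprint, arXiv:2008.03287.

[16] Nourdin, I., Peccati, G. and Swan, Y., 2014, Entropy and the fourth moment phenomenon. *Journal of Functional Analysis*, **266**, 3170–3207.

[17] Ledoux, M., Nourdin, I. and Peccati, G., 2015, Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, **25**, 256–306.

[18] Föllmer, H., 1986, Time reversal on Wiener space. In: *Stochastic Processes: Mathematics and Physics*, Lecture Notes in Mathematics, Vol. **1158** (Berlin: Springer), 119–129.

[19] Eldan, R., Mikulincer, D. and Zhai, A., 2020, The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, **48**, 2494–2524.

[20] Bauerschmidt, R. and Hofstetter, M., 2022, Maximum and coupling of the sine-Gordon field. *Annals of Probability*, **50**, 455–508.

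[21] Pinelis, I., 1994, Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679–1706.
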